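# Beating Chance Is NP-Hard for Trained Inference on Dense Random Ising Models with Worst-Case Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Circular Belief Propagation (CBP) is fitted once to the couplings of an Ising model and is then meant to return marginals for any external input. We ask whether any algorithm can do this on the dense random graphs used to test CBP. We prove that, with high probability, such a model can be programmed through its inputs alone: the input encodes an instance of an NP-complete problem, and all but an arbitrarily small fraction of the spins display the answer. The reduction is non-uniform, which matches the setting of unlimited training. It follows that, unless NP ⊆ P/poly, no polynomial-size network achieves mean squared error $1/4-\varepsilon$ on all inputs. This is optimal, since the constant belief $1/2$ has error at most $1/4$. The result holds for independent couplings with any fixed nondegenerate symmetric subgaussian law. The hard inputs are adversarial and clamp a small fraction of the nodes.

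## 1 Introduction

Belief Propagation (BP) counts evidence more than once on graphs with cycles. Bouttier, Jardri and Denève [1] correct this with parameters attached to the nodes and edges. The parameters are fitted to the couplings, and the fitted algorithm is then supposed to serve for every external input. On small dense graphs with Gaussian weights it is very accurate, even when BP fails to converge.

Classical hardness results do not say how far this programme can go. They use couplings designed by an adversary, whereas the couplings here are random. Moreover, training may take unlimited time and may store whatever it discovers about the couplings, ground states included.

We show that the goal is nevertheless out of reach on large dense random graphs, by the widest possible margin. Unless NP ⊆ P/poly, the worst-case error of a trained polynomial-size algorithm cannot stay a constant below that of ignoring the input.

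The proof finds two structures inside a typical coupling matrix. One is a small *core* whose ground state solves an instance chosen by the input. The other is a *rigid cluster*, which contains almost all the spins and behaves as a single spin. Linking them copies the answer to almost every node.

Section 2 gives the background, Section 3 states the results and Section 4 relates them to earlier work. Section 5 describes the two structures and Section 6 assembles them. The Appendices prove that they exist.

## 2 Background

### 2.1 Inference in Ising models

For couplings $J$ and an input $h\in\mathbb R^n$ (written $M_{\rm ext}$ in [1]), let

$$p_h(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{\pm1\}^n .$$

As in [1], beliefs $b_i$ are scored by

$$\mathrm{MSE}=\frac1n\sum_i\big(b_i(+1)-p_h(x_i=+1)\big)^2 .$$

Throughout, $J_{ij}=s\,g_{ij}$, where $s>0$ is fixed and the $g_{ij}=g_{ji}$ are independent with a fixed symmetric subgaussian law of variance one. This includes random signs. It also includes the ensemble of [1]: Erdős–Rényi graphs with any fixed positive connection probability and $\mathcal N(0,1)$ weights.

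We write $\mathcal H(x)=\sum_{i<j}g_{ij}x_ix_j$, extending by zero any vector defined on a subset of the nodes. "With high probability" (w.h.p.) means with probability tending to one. We use freely that w.h.p. $\max|g_{ij}|\le\log n$, and that $\|g\|_{\rm op}=O(\sqrt n)$ both w.h.p. and in expectation. Inequalities are meant for large $n$.

### 2.2 Circular Belief Propagation

Starting from zero messages, CBP iterates, possibly with damping,

$$M_{i\to j}^{\rm new}=f\big(B_i-\alpha_{ij}M_{j\to i},\,\beta_{ij}J_{ij}\big),\qquad B_i=\kappa_i\Big(\sum_jM_{j\to i}+\gamma_ih_i\Big).$$

Here $f(x,J)=\operatorname{arctanh}(\tanh J\tanh x)$, and the beliefs are $b_i(x_i)\propto e^{B_ix_i}$. The convergence criteria of [1] use the matrix $\mathbf A$ whose nonzero entries are

$$\mathbf A_{i\to j,\,l\to i}=\tanh|\beta_{ij}J_{ij}|\;\big|\kappa_i-\alpha_{ij}\mathbf 1_{l=j}\big| .$$

## 3 Limits of trained inference

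### 3.1 Definition

An input is *admissible* if its entries are multiples of $1/n$ in $[-n^2,n^2]$. It *clamps* node $i$ if $h_i=\pm n^2$, which amounts to observing $x_i$.

We model a trained algorithm as a Boolean circuit that maps admissible inputs to beliefs. The circuit may depend on $J$ in any way. A class of algorithms *beats chance* if there is an $\varepsilon>0$ such that, for all large $n$ and with probability at least $\varepsilon$ over $J$, some member has $\mathrm{MSE}\le1/4-\varepsilon$ on every admissible input.

### 3.2 Main result

The theorem itself uses no complexity assumption.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/4)$. With high probability over $J$ there exist a set $D$ of at least $(1-\varepsilon)n$ nodes, a pattern $x^*\in\{\pm1\}^D$ and a polynomial-size circuit with the following property. Given a graph $\Gamma$ on at most $n^{1/4000}$ vertices and an integer $1\le q\le n^{1/4000}$, the circuit outputs an admissible input $h$, clamping no node of $D$, such that*

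$$p_h(x_D=\chi x^*)\ \ge\ 1-e^{-n^{1/5}} .$$

*Here $\chi=+1$ if $\Gamma$ has an independent set of size $q$, and $\chi=-1$ otherwise. Every most probable configuration also satisfies $x_D=\chi x^*$.*

**Corollary 3.2.** *Fix a constant $C$.*

*(a) If circuits of size $n^C$ beat chance, then NP ⊆ P/poly. The same holds if the MSE requirement is replaced by agreement with a most probable configuration on $(1/2+\varepsilon)n$ nodes.*

*(b) Suppose there are pseudorandom generators secure against polynomial-size circuits, and fix $\varepsilon>0$. Then w.h.p. over $J$ there is an input distribution, sampled by a polynomial-size circuit, on which every circuit of size $n^C$ has mean MSE greater than $1/4-\varepsilon$.*

*Proof.* Take $J$ as in Theorem 3.1 and put $\bar b=|D|^{-1}\sum_{i\in D}b_i(x_i^*)$. By Cauchy–Schwarz, on the inputs of the theorem,

$$|\bar b-\mathbf 1_{\chi=1}|\le\sqrt{\mathrm{MSE}/(1-\varepsilon)}+e^{-n^{1/5}}.\tag{1}$$

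If $\mathrm{MSE}\le1/4-\varepsilon$, the right side is at most $(1-\varepsilon)/2$.

(a) For every large $n$, some $J$ satisfies the theorem and has an accurate circuit. Hard-wire its data. Comparing $\bar b$ with $1/2$ then decides Independent Set. An output that agrees with a most probable configuration on $(1/2+\varepsilon)n$ nodes agrees with $\chi x^*$ on more than half of $D$, so it also reveals $\chi$.

(b) Draw a string of length $n^c$, for a small constant $c>0$. With equal probabilities, let it be uniform or the output of a length-doubling generator. Reduce membership in the generator's range to Independent Set, and apply the theorem. Suppose the mean MSE is at most $1/4-\varepsilon$. By (1) and Jensen's inequality, answering "generated" with probability $\bar b$ distinguishes the two cases with constant advantage. ∎

**Corollary 3.3.** *Fix $C$, and consider CBP with parameters of absolute value at most $2^{n^C}$.*

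*(a) If CBP run for at most $n^C$ iterations beats chance, then NP ⊆ P/poly.*

*(b) Restrict to parameters for which $\mathbf A$ has spectral radius below one and the entries of $(I-\mathbf A)^{-1}$ are at most $2^{n^C}$. If the exact fixed point of CBP beats chance, then NP ⊆ coNP/poly.*

*Proof.* (a) The function $f$ is 1-Lipschitz in each argument and can be evaluated in time polynomial in the number of bits. An iteration multiplies rounding errors by at most $2^{\mathrm{poly}(n)}$. A polynomial-size circuit therefore simulates the run to error $o(1)$.

(b) The undamped update $\mathcal F$ satisfies $|\mathcal F(M)-\mathcal F(M')|\le\mathbf A|M-M'|$ entrywise. It thus has a unique fixed point $M^*$, and

$$|M-M^*|\le(I-\mathbf A)^{-1}|M-\mathcal F(M)| .$$

A rounding of $M^*$ to polynomially many bits is therefore a checkable certificate for the beliefs. By (1), both answers to Independent Set have certificates checked by polynomial-size circuits. ∎

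### 3.3 Interpretation

Choosing $\kappa=0$ gives the belief $1/2$ at every node, so $\mathrm{MSE}\le1/4$ on every input. The constant in the corollaries therefore cannot be improved. The obstruction does not depend on the learning rule, and Corollary 3.2 applies equally to any polynomial-size neural network.

## 4 Related work

### 4.1 Hardness for constructed models

Ising ground states and partition functions are NP-hard for suitably chosen graphs [2, 3]. Hardness that survives preprocessing is known for constructed codes [4] and factor graphs [5]. The universal spin models of [6] are programmed through their couplings as well as their fields. Error-correcting encodings can make an NP witness hard to guess much better than chance [7], and our rigid cluster plays the part of a repetition code. In all these works the reduction designs the interactions.

### 4.2 Random couplings

For Gaussian couplings of standard deviation $\beta/\sqrt n$ with $\beta<1/2$, Glauber dynamics mixes rapidly for all inputs simultaneously [8]. The goal of [1] is thus attainable at weak coupling. On the negative side, exact computation of the partition function is hard on average [9], and stable algorithms cannot sample when $\beta>1$ [10]. The first result needs exact answers and the second restricts the algorithm. We know of no earlier result that excludes every nontrivial approximation of the marginals, by general circuits, for typical couplings.

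### 4.3 Methods

The rigid cluster starts from a ground state of the three-state model of Ghatak and Sherrington [11]. The core uses quiet planting, in the spirit of [12], with a conditioned second moment as in [13]. Boosting a second moment by concentration is due to Frieze [14], and we use Lindeberg's method as in [15]. Appendix B adapts the incremental construction of [16, 17] and the Gaussian conditioning of [18]. Its one deep input is the recent proof that the zero-temperature Parisi measure has full support [19], which builds on [20].

## 5 Two structures in a random weighted graph

**Theorem 5.1 (rigid cluster).** *Fix $\varepsilon\in(0,1/4)$. With high probability there are a set $D$ with $|D|\ge(1-\varepsilon)n$ and $x^*\in\{\pm1\}^D$ such that, for all $A\subseteq D$,*

$$\operatorname{cut}(A):=\sum_{i\in A,\ j\in D\setminus A}g_{ij}x_i^*x_j^*\ \ge\ n^{1/4}\min(|A|,|D\setminus A|).$$

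To describe the core, let $N\to\infty$ and $k=\lfloor N^{1/600}\rfloor$. Fix vectors $w_1,\dots,w_L\in\mathbb R^k$ of norm at most 2, with $L\le2k^2$. Let $m$ be the largest multiple of 4 with $R:=mL\le N^{0.9}$.

Take disjoint sets of nodes: a pool $P$ of size $200N$, and groups $G_1,\dots,G_L$ of size $m$. The union $G$ of the groups is the *register*. For $\xi,z\in\{\pm1\}^G$ put

$$\zeta_r=\frac1m\sum_{j\in G_r}\xi_jz_j,\qquad u_\xi(z)=\sum_r\zeta_rw_r .$$

**Theorem 5.2 (core).** *There is a deterministic convex nondecreasing function $\psi$ on $[0,\infty)$, with $\psi(1)-\psi(0)\ge k^5R$, for which the following holds w.h.p. There are $S\subset P$ with $|S|=N$ and $\xi\in\{\pm1\}^G$ such that, for every $z\in\{\pm1\}^G$,*

$$\Big|\max_{y\in\{\pm1\}^S}N^{-1/2}\mathcal H(y,z)-\psi(|u_\xi(z)|)\Big|\le7R .$$

The spins of $S$ thus drive the register to maximize the prescribed quadratic form $|u_\xi(z)|^2$. Theorem 5.1 is proved in Appendix A, and Theorem 5.2 in Appendices B and C.

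## 6 Proof of Theorem 3.1

Let $N=\lfloor n^{1/5}\rfloor$, let $k$ be as above, and put $\omega=1/(4k^3)$. We use $L=k^2+1$ vectors:

- $w_1=-2e_1$, and $w_a=e_a$ for $2\le a\le k$;
- $\omega(e_a-e_b)$ and $-\omega(e_a+e_b)$, for each $a<b$;
- $\omega\mathbf 1$.

**Placing the two structures.** Set aside $\lceil n^{0.9}\rceil$ nodes and apply Theorem 5.1, with $\varepsilon/2$, to the others. This gives $D$ and $x^*$, with $|D|\ge(1-\varepsilon)n$ and cut constant at least $n^{1/4}/2$.

For each node $j$ set aside, let $\varphi_j=\sum_{i\in D}g_{ij}x_i^*$. Given $D$ and $x^*$, these sums are independent. Put $K=N^{1/4}$. By the Berry–Esseen theorem, each of the windows $[0,\log n]$ and $[K,K+\log n]$ contains $\varphi_j$ with probability at least $n^{-1/2}$. Hence w.h.p. each window receives at least $n^{0.4}/2$ nodes.

Take $G_1$ from the second window, and take $P$ and the other groups from the first. The couplings among these nodes have not been examined, so Theorem 5.2 provides $S$ and $\xi$. After replacing $\xi$ by $-\xi$ if necessary, we can split $G_1$ into halves $G'$ and $G''$ with $\xi=+1$ on $G'$.

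**Preparing the instance.** Replace each vertex of $\Gamma$ by two non-adjacent twins, which doubles the independence number. Add $2q-1$ mutually non-adjacent vertices, each joined to all the twins, and label one of them 1. Pad with isolated vertices to obtain a graph on $\{1,\dots,k\}$ with edge set $\mathcal E$. Vertex 1 lies in no maximum independent set if $\chi=+1$, and in all of them if $\chi=-1$.

On $[-1,1]^k$ define

$$Q(\sigma)=\sum_a\sigma_a-2\sum_{ab\in\mathcal E}\min(\sigma_a,\sigma_b).$$

This function is $2k$-Lipschitz for the $\ell^1$ norm. At a corner whose positive set $X$ spans $e(X)$ edges, it equals $2|X|-4e(X)$ plus a constant. The best corners, of value $Q^*$, are therefore the maximum independent sets, and they have $\sigma_1=-\chi$. Every other corner loses at least 2.

**The input.** Clamp the following nodes.

- Every node outside $D\cup S\cup G$ is set to $+1$. Call this set $O$.
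- The nodes of $G''$ are set so that $\sum_{G''}\xi_jz_j=0$.
- The group of $\omega\mathbf 1$ is set so that $\zeta=1$.
- If $ab\in\mathcal E$, the group of $-\omega(e_a+e_b)$ is set so that $\zeta=1$.
- If $ab\notin\mathcal E$, both groups of this pair are set so that $\zeta=0$.

On each free node, choose $h_i$ to cancel the field exerted by $O$. On $D$, also cancel the field exerted by $G''$. Round to multiples of $1/n$, which changes every log-weight by at most $1/2$. These values do not depend on the instance, so $h$ is computed by a polynomial-size circuit.

Restoring a violated clamp multiplies the weight of a configuration by at least $e^{n^2}$. We may therefore assume that all clamps hold.

**The register selects the answer.** Put $\sigma_1=-2\zeta_1$ and $\sigma_a=\zeta_a$ for $2\le a\le k$, so that $\sigma\in[-1,1]^k$. Then $u:=u_\xi(z)=\sigma+\omega d$, where

$$d=\mathbf 1+\sum_{ab\in\mathcal E}\big[\zeta_{ab}(e_a-e_b)-(e_a+e_b)\big]$$

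and $\zeta_{ab}$ belongs to the free group of the edge $ab$. Since $\|d\|_\infty\le2k$, we have $\omega^2|d|^2\le\omega$. Also $\sigma\cdot d\le Q(\sigma)$, and equality is attainable at every corner. So some allowed $z$ gives a vector $u^*$ with $|u^*|^2\ge k+2\omega Q^*$ and $2\le|u^*|\le k$.

For any allowed $z$, let $\bar\sigma$ be a corner nearest to $\sigma$, and let $\theta=\|\sigma-\bar\sigma\|_1$. Using $|\sigma|^2\le k-\theta$ and $4\omega k\le1/2$, we get

$$|u^*|^2-|u|^2\ \ge\ \theta/2+2\omega\big(Q^*-Q(\bar\sigma)\big)-\omega .$$

Call $z$ *bad* if $\chi\sum_{G'}z_j<m/4$, that is, if $-\chi\sigma_1<1/2$. Then either $\bar\sigma$ is not a best corner or $\theta\ge1/2$. In both cases the right side is at least $\omega$, so $|u^*|-|u|\ge1/(8k^4)$. By convexity, $\psi$ has slope at least $k^5R$ on $[1,\infty)$. Hence

$$\psi(|u^*|)-\psi(|u|)\ge kR/8\qquad\text{for bad }z.\tag{2}$$

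**The cluster displays the answer.** We measure log-weights in units of $s$. Write $x_D$ as $\chi'x^*$ with a set $A$ flipped, where $\chi'=\pm1$ and $|A|\le|D|/2$. Unflipping $A$ gains at least $n^{1/4}|A|$ within $D$. It changes the interaction with $S\cup G$ by at most $4N|A|\log n\le n^{1/4}|A|/2$. The configurations with $A\neq\emptyset$ therefore have total probability at most

$$\sum_{a\ge1}n^ae^{1-sn^{1/4}a/2}.$$

When $A=\emptyset$, the log-weight is, up to a constant,

$$\mathcal H(y,z)+\chi'K\sum_{j\in G'}z_j+O(N\log n).$$

If $z$ is bad, then by (2) and Theorem 5.2 this falls short of the maximum by at least

$$\sqrt N\,(k/8-14)R-Km-O(N\log n)\ \ge\ N^{1.1}.$$

If $z$ is not bad and $\chi'\ne\chi$, reversing $\chi'$ gains at least $Km/2-O(N\log n)\ge N^{1.1}$.

There are at most $2^{2N+1}$ configurations with $A=\emptyset$. Adding the bounds gives a failure probability below $e^{-n^{1/5}}$. Each failing configuration was compared with a strictly more probable one, which proves the last claim of the theorem. ∎

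## 7 Discussion and conclusion

A typical dense Ising model can be made to solve NP-complete problems through its inputs, and to write the answer on almost all of its spins. Unless NP ⊆ P/poly, fitting an efficient algorithm to the couplings cannot give a nontrivial MSE guarantee that covers all inputs.

**Scope.** The hard inputs are large and depend on $J$. The theorem says nothing about independent standard Gaussian inputs. It is also asymptotic, with exponents that we have not optimized. It therefore does not conflict with the experiments of [1].

**Consequences for learning.** A positive theory of CBP on these graphs has to use properties of the input distribution. Under the assumption of Corollary 3.2(b), it is not enough that training and test inputs come from one efficiently samplable distribution.

**Open cases.** Our proof needs the margin of the cluster to suppress all thermal flips. It does not give chance-level hardness on bounded-degree graphs, or for couplings of order $1/\sqrt n$.

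# Appendices

Below, $C$ and $c$ denote positive constants that depend only on the law of $g_{12}$.

## A The rigid cluster: proof of Theorem 5.1

Deleting weakly held spins makes small flips costly. Adding a few well-aligned spins then makes large flips costly.

**Step 1: deletion.** Let $U$ contain all but $\lceil n^{0.9}\rceil$ of the nodes. For a small constant $\eta\in(0,1)$ and a node set $U'$, define

$$\mathcal G(U')=\max_{x\in\{0,\pm1\}^{U'}}\big[\mathcal H(x)-\eta\sqrt n\,\|x\|_0\big].$$

Let $x^*$ attain $\mathcal G(U)$, and let $D_0$ be its support.

Choose signs greedily, giving $x_i$ the sign of $\sum_{j<i}g_{ij}x_j$. By symmetry the successive gains are independent, with means at least $c\sqrt{i-1}$ and variances at most $i$. So w.h.p. $\mathcal G(U)\ge cn^{3/2}$ when $\eta$ is small. Since $\mathcal H(x)\le\|g\|_{\rm op}\|x\|_0/2$, it follows that $|D_0|\ge cn$.

Optimality gives $|\sum_jg_{ij}x_j^*|\le\eta\sqrt n$ for every $i\in U\setminus D_0$. Consider a fixed $x$ with $\|x\|_0\ge cn$. The corresponding events at its zero coordinates are independent, and each has probability at most $C\eta$ by Berry–Esseen. Choose $\eta$ so that $3^n(C\eta)^{\varepsilon n/2}\to0$. A union bound then gives $|D_0|\ge(1-\varepsilon)n$ w.h.p.

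A subgaussian union bound shows that w.h.p.

$$|\mathcal H(y)|\le Ca^{3/2}\sqrt{\log(2en/a)}\qquad\text{for all }y\in\{0,\pm1\}^U,\ \ a=\|y\|_0\ge1 .$$

For a small constant $\nu=\nu(\eta)>0$, this is at most $\eta\sqrt n\,a/2$ whenever $a\le\nu n$. Let $\operatorname{cut}_0$ denote cuts within $D_0$. Comparing $x^*$ with the vector obtained by zeroing $A$ gives $\operatorname{cut}_0(A)+\mathcal H(x_A^*)\ge\eta\sqrt n|A|$. Therefore

$$\operatorname{cut}_0(A)\ge\eta\sqrt n\,|A|/2\qquad\text{for }A\subseteq D_0,\ |A|\le\nu n.\tag{3}$$

From now on we change signs so that $x^*=1$ on $D_0$. The law of the unexamined couplings is unaffected.

**Step 2: independent new spins add little energy.** Let $\ell=\lceil n^{3/4}\rceil$, and let $E$ consist of $\ell$ further nodes with independent couplings. Restrict the maximizer of $\mathcal G(U\cup E)$ to a uniformly random subset of size $|U|$. Every pair is lost with the same probability, which is at most $2\ell/|U|$, and the penalty can only decrease. The maximizer has $0\le\mathcal H\le n\|g\|_{\rm op}$. By exchangeability,

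$$\mathbb E\,[\mathcal G(U\cup E)-\mathcal G(U)]\le C\ell\sqrt n .\tag{4}$$

The quantity in brackets is nonnegative.

**Step 3: selecting aligned spins.** Put $t=(\log n)^{1/3}$. For $j\notin U$ let

$$\Lambda_j=\prod_{i\in D_0}\Big(1+\frac t{\sqrt n}\operatorname{sgn}g_{ji}\Big).$$

This is a probability density for the row $(g_{ji})_{i\in D_0}$. Under the tilted law, Hoeffding's inequality gives

$$\Lambda_j\le\Lambda:=\exp\big(t^2+2t\sqrt{\log n}\big)=n^{o(1)}$$

except with probability $n^{-2}$.

Accept each $j\notin U$ with probability $\min(1,\Lambda_j/\Lambda)$. With high probability at least $\ell$ nodes are accepted, and we let $E$ be the first $\ell$. Their rows are independent, and each is within total variation $n^{-2}$ of the tilted law. The couplings inside $E$ are still unexamined. Up to an event of probability $o(1)$, we may thus write

$$g_{ji}=\tilde g_{ji}+\pi_{ji},\qquad\pi_{ji}=2\max(-\tilde g_{ji},0)\,I_{ji}\qquad(j\in E,\ i\in D_0).$$

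Here the $\tilde g_{ji}$ have the original law, the $I_{ji}$ are Bernoulli$(t/\sqrt n)$, and all are independent. Put $\tilde g=g$ inside $U$ and inside $E$, and draw fresh entries between $E$ and $U\setminus D_0$. Then (4) applies to $\tilde g$.

Let $E'=\{j\in E:\sum_{i\in D_0}\tilde g_{ji}\ge0\}$. With high probability $|E'|\ge\ell/3$. Set $D=D_0\cup E'$, with $x^*=1$ on $D$. Then $\operatorname{cut}=\widetilde{\operatorname{cut}}+\operatorname{cut}_\pi$, where the two terms are computed from $\tilde g$ and from $\pi$.

The $\pi_{ji}$ are nonnegative, with mean at least $ct/\sqrt n$ and second moment $2t/\sqrt n$. By the lower-tail inequality for nonnegative variables, a sum of $M$ of them satisfies

$$\mathbb P\Big(\sum\pi_{ji}\le cMt/\sqrt n\Big)\le e^{-cMt/\sqrt n}.\tag{5}$$

For $A\subseteq D$ write $A_0=A\cap D_0$ and $A_1=A\cap E'$.

**Step 4: large flips.** Suppose $\nu n\le|A_0|\le|D_0|-\nu n$. Then $A$ separates at least $\nu n\ell/3$ pairs of $E'\times D_0$. Apply (5), with a union bound over the at most $3^n$ choices of $(A,E')$. With high probability, $\operatorname{cut}_\pi(A)\ge c\nu t\ell\sqrt n$ for all such $A$.

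By (4) and Markov's inequality, w.h.p. every $x\in\{\pm1\}^D$ satisfies

$$\tilde{\mathcal H}(x)\le\mathcal H(1_{D_0})+(\sqrt t+1)\ell\sqrt n .$$

By the definition of $E'$ and Chebyshev's inequality, w.h.p. $\tilde{\mathcal H}(1_D)\ge\mathcal H(1_{D_0})-\ell\sqrt n$. Hence $2\,\widetilde{\operatorname{cut}}(A)\ge-(\sqrt t+2)\ell\sqrt n$. Since $t\to\infty$, we obtain $\operatorname{cut}(A)\ge\ell\sqrt n\ge n^{5/4}$.

**Step 5: small flips.** In the remaining case, after replacing $A$ by its complement if necessary, we have $|A_0|<\nu n$. Write

$$\widetilde{\operatorname{cut}}(A)=\operatorname{cut}_0(A_0)+\sum_{i\in A_0}\sum_{j\in E'}\tilde g_{ji}+\sum_{j\in A_1}\sum_{i\in D\setminus\{j\}}\tilde g_{ji}-2\Sigma(A),$$

where $\Sigma(A)$ sums $\tilde g$ over the pairs in $A$ that meet $E$. Put $\varrho=C\sqrt{\ell\log n}=o(\sqrt n)$. The following bounds hold simultaneously w.h.p.

- Each inner sum over $j\in E'$ is at least $-\varrho$. Indeed, the terms $\tilde g_{ji}\mathbf 1_{j\in E'}$ are independent in $j$ and subgaussian, and they have nonnegative mean by exchangeability in $i$.
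- Each inner sum over $i\in D\setminus\{j\}$ is at least $-\varrho$. Its part in $D_0$ is nonnegative, and the couplings inside $E$ are independent of $E'$.
- We have $|\Sigma(A)|\le\varrho|A|$. This sum has at most $\ell|A|$ terms, and there are at most $n^a$ sets of size $a$.

By (5), w.h.p. every row of $\pi$ sums to at least $\sqrt n$. By a Chernoff bound on the $I_{ji}$, w.h.p. every column sums to at most $n^{1/3}$. So $\operatorname{cut}_\pi(A)\ge\sqrt n|A_1|-n^{1/3}|A_0|$.

Together with (3), these bounds give $\operatorname{cut}(A)\ge\eta\sqrt n|A|/4\ge n^{1/4}|A|$. ∎

## B Response of the ground state to a weak field

In this appendix the couplings are standard Gaussian, and $H_N=N^{-1/2}\mathcal H$ on $N$ nodes. Let $v$ be an independent standard Gaussian vector, and put

$$F(\rho)=\mathbb E\max_{y\in\{\pm1\}^N}\big[H_N(y)+\rho\,v\cdot y\big].$$

**Lemma B.1.** *Let $\delta\to0$ with $\delta\ge N^{-1/300}$, and let $\rho=\delta^2$. For large $N$,*

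$$F(\rho)-F(0)\ge(1-\delta)N\rho^2/2 .$$

### B.1 Results used

For a nonnegative, nondecreasing, integrable function $\gamma$ on $[0,1)$, let $\Psi$ solve

$$\partial_t\Psi+\tfrac12\big(\Psi_{xx}+\gamma\Psi_x^2\big)=0,\qquad\Psi(1,x)=|x| .$$

Take $\gamma$ to be the minimizer of $\Psi(0,0)-\frac12\int_0^1t\gamma(t)\,dt$, and call the minimum $P_*$. Let $dX_t=\gamma(t)\Psi_x(t,X_t)\,dt+dW_t$ with $X_0=0$, where $W$ is a Brownian motion. We use three facts.

1. $F(0)\le NP_*$ for every $N$. This follows from the Parisi formula [21] and superadditivity [22].
2. $\Psi(t,\cdot)$ is even, convex and 1-Lipschitz. Its spatial derivatives are bounded and continuous on $[0,T]\times\mathbb R$ for every $T<1$ [19, Lemmas 3.1 and 3.3].
3. $\gamma$ is smooth on $[0,1)$, and $\mathbb E\,\Psi_x(t,X_t)^2=t$ for every $t<1$ [19, Theorem 1.3 and Proposition 3.2].

Put $Y_t=\Psi_x(t,X_t)\in[-1,1]$ and $Z_t=\Psi_{xx}(t,X_t)\ge0$. Itô's formula gives $dY=Z\,dW$, with $Y_0=0$. By fact 3, $\mathbb EZ_t^2=1$, and in particular $Z_0=1$. Define

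$$\mathcal C(t)=\mathbb E[Y_tW_t]=\int_0^t\mathbb EZ_r\,dr .$$

For $t\le1/2$, fact 2 and the equation for $\Psi$ give $|Z_t-1|\le C(t+|X_t|)$. Hence $1-\mathbb EZ_t=\frac12\mathbb E(Z_t-1)^2\le Ct$.

Itô's formula also gives

$$\Psi(0,0)=\mathbb E|X_1|-\tfrac12\int_0^1r\gamma(r)\,dr,\qquad\mathbb E[Y_tX_t]=\mathcal C(t)+\int_0^tr\gamma(r)\,dr .$$

We have $Y_tX_t\ge0$, and $|Y_t|\to1$ in probability as $t\to1$. So $\mathbb E[Y_tX_t]\to\mathbb E|X_1|$, and thus $\mathcal C(1-)=P_*$. Since $\mathbb EZ_t\le1$, we conclude that

$$\mathcal C(t)\ge P_*-(1-t)\quad(t<1),\qquad\mathcal C(t)\ge t-Ct^2\quad(t\le1/2).\tag{6}$$

### B.2 Proof of Lemma B.1

**Step sizes.** Put $\epsilon=\delta/8$, and let $j_0$ be the first integer with $(1+\epsilon)^{-2j_0}\le\epsilon$. Define

$$\Delta_j=\rho^2(1+\epsilon)^{-2\min(j,j_0)}\quad(j\ge0),\qquad t_j=\Delta_1+\dots+\Delta_j .$$

Let $T$ be the last index with $t_T<1$. The smallest step $\Delta_*$ lies in $[\epsilon\rho^2/2,\epsilon\rho^2]$, so $T\le1/\Delta_*\le N^{1/50}$.

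**Construction.** Complete $g$ to a GOE matrix $\mathbf G$ by adding independent $\mathcal N(0,2)$ diagonal entries. We build $N$ independent copies of $(W,Y)$, one per node, with normalized increments

$$b_j=\frac{W_{t_j}-W_{t_{j-1}}}{\sqrt{\Delta_j}},\qquad y_j=\frac{Y_{t_j}-Y_{t_{j-1}}}{\sqrt{\Delta_j}}\qquad\text{in }\mathbb R^N .$$

Start with $b_1=v$. Given $b_j$, fill in independent Brownian bridges, which determines $y_j$. Let $u_j$ be the unit vector obtained from $y_j$ by Gram–Schmidt against $u_1,\dots,u_{j-1}$, with any admissible choice in the degenerate case.

Conditionally on the past, the compression of $\mathbf G$ to $\{u_1,\dots,u_{j-1}\}^\perp$ is GOE. The projection of $\mathbf Gu_j$ on $\{u_1,\dots,u_j\}^\perp$ is therefore standard Gaussian in that subspace, and independent of the next compression. Complete it with independent Gaussians to a standard Gaussian vector $b_{j+1}$.

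By induction, the $N$ paths have exactly the required law. Moreover $u_j^\top\mathbf Gu_j\sim\mathcal N(0,2)$, and

$$u_l^\top\mathbf Gu_j=u_l\cdot b_{j+1}\qquad(l>j).\tag{7}$$

**Energy.** Let $c_j=\mathcal C(t_j)-\mathcal C(t_{j-1})$. The averages $y_j\cdot y_l/N$ and $b_j\cdot y_l/N$ have means $\mathbf 1_{j=l}$ and $\mathbf 1_{j=l}\,c_j/\Delta_j$, and variances at most $4/(\Delta_*N)$. With high probability they are all within $N^{-1/4}$ of their means, and also $|b_j|\le2\sqrt N$ and $\|\mathbf G\|_{\rm op}\le3\sqrt N$. On this event, $|\sqrt Nu_j-y_j|=O(TN^{1/4})$.

Consider $x=Y_{t_T}=\sum_j\sqrt{\Delta_j}\,y_j\in[-1,1]^N$. In $x^\top\mathbf Gx$, replace each $y_j$ by $\sqrt Nu_j$ and use (7). The diagonal terms, in both bases, contribute $O(\sqrt N\log N)$ to $H_N(x)$ w.h.p. Since $\Delta_0=\rho^2$, we obtain

$$H_N(x)+\rho\,v\cdot x=N\sum_{j=1}^Tc_j\sqrt{\frac{\Delta_{j-1}}{\Delta_j}}+O(T^2N^{3/4}).$$

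The sum equals $\mathcal C(t_T)+\epsilon\,\mathcal C(t_{j_0})$. Summing the geometric series gives

$$\frac{1-\epsilon}{2+\epsilon}\,\rho^2\ \le\ \epsilon\,t_{j_0}\ \le\ \frac{\rho^2}2 .$$

By (6) and $1-t_T\le\epsilon\rho^2$, the sum is therefore at least

$$P_*+\frac{\rho^2}2\Big(1-\frac72\epsilon-C\delta^3\Big)\ \ge\ P_*+\frac{\rho^2}2\Big(1-\frac\delta2\Big).$$

The objective is multilinear, so its maximum over the corners is at least its value at $x$. Gaussian concentration transfers this bound to the expectation, at a cost of $O(\sqrt N)$. The total error is $O(N^{4/5})=o(N\delta\rho^2)$, and fact 1 completes the proof. ∎

## C The core: proof of Theorem 5.2

Set

$$\delta=k^{-2},\qquad\rho=\delta^2,\qquad\lambda=1+3\delta,\qquad\tau=k^{13}.$$

Then Lemma B.1 applies, and $16\tau^4R\le\delta N$. Write $H_N=N^{-1/2}\mathcal H$. For the function $\psi$ defined below, let

$$\mathcal D(g)=\min_{S,\xi}\ \max_z\Big|\max_{y\in\{\pm1\}^S}H_N(y,z)-\psi(|u_\xi(z)|)\Big| .$$

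We must show that $\mathcal D\le7R$ w.h.p. We first bound $\mathcal D$ under a planted law, then under the Gaussian law, and finally in general.

### C.1 The planted model

Choose $S$ and $\xi$ uniformly. Let $V$ have independent rows $v_i\sim\mathcal N(0,I_k)$, indexed by $i\in S$. Put $g=g^0+\mu$, where $g^0$ is standard Gaussian and the only nonzero entries of $\mu$ are

$$\mu_{ij}=\frac{\lambda\,v_i\cdot v_j}{\sqrt N}\quad(i\ne j\in S),\qquad\mu_{ij}=\frac{\tau\,\xi_j\,v_i\cdot w_r}{\sqrt N}\quad(i\in S,\ j\in G_r).$$

Call $V$ *good* if $\|V\|_{\rm op}^2\le(1+\delta)N$, and $\|V_I\|_{\rm op}^2\le N/2$ for every set $I$ of at most $N/100$ rows. The standard bound

$$\mathbb P\big(\|V_I\|_{\rm op}>\sqrt{|I|}+\sqrt k+t\big)\le e^{-t^2/2}$$

shows that $V$ is good w.h.p. For the second condition, take $t=\sqrt N/2$ and a union bound over at most $e^{0.06N}$ sets.

Write $a=V^\top y/N$, and let $H_N^0$ be the Hamiltonian of $g^0$. Then

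$$H_N(y,z)=H_N^0(y,z)+\frac{\lambda N}2|a|^2+\tau m\,a\cdot u_\xi(z)-\frac{\lambda\|V\|_F^2}{2N}.$$

Let $\Theta(a)=\max_{|b|\le4}\big(b\cdot a-|b|^2/2\lambda\big)$. This function is 4-Lipschitz and rotation invariant. It is at most $\lambda|a|^2/2$, with equality when $|a|\le2$. Define

$$\Phi(u,z)=\max_y\big[H_N^0(y,z)+N\Theta(a)+\tau m\,a\cdot u\big].$$

For good $V$, the quantity $\max_yH_N(y,z)$ is within $2k$ of $\Phi(u_\xi(z),z)$.

By the sign symmetry of $g^0$ and the rotation invariance of $V$, the mean $\mathbb E\Phi(u,z)$ depends only on $|u|$. Call it $\psi(|u|)$. This mean is convex and even in $u$, so $\psi$ is convex and nondecreasing.

**Uniform concentration.** Let $\bar\Phi(u)$ be the average of $\Phi(u,z)$ over the entries of $g^0$ that touch the register. It does not depend on $z$. As a function of those entries, $\Phi(u,z)$ is $\sqrt{2R}$-Lipschitz, so

$$\mathbb P\big(|\Phi(u,z)-\bar\Phi(u)|>2R\big)\le2e^{-R}.$$

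This allows a union bound over the $2^R$ pairs $(u_\xi(z),z)$.

For $|u|\le2L$, both $\Phi(u,z)$ and $\bar\Phi(u)$ are $C\sqrt N$-Lipschitz in $(g^0,V)$. Each is therefore within $R$ of $\psi(|u|)$, except with probability $2e^{-cN^{0.8}}$. For fixed $\xi$, the vector $u_\xi(z)$ takes at most $(m+1)^L$ values, which allows a second union bound. Hence, under the planted law, w.h.p.

$$V\text{ is good}\quad\text{and}\quad\mathcal D\le3R+2k\le4R.\tag{8}$$

**The slope of $\psi$.** Fix $z$, and let $\Phi_0=\max_yH_N^0(y,z)$. The register exerts independent fields of variance $R/N$ on $S$, so $\mathbb E\Phi_0\le F(0)+\sqrt{RN}$.

In the other direction, $\Theta(a)\ge\rho a_1-\rho^2/2\lambda$ and $1/\lambda\le1-2\delta$. Jensen's inequality and Lemma B.1 give

$$\psi(0)\ge F(\rho)-\frac{N\rho^2}{2\lambda}\ge F(0)+\frac{N\delta^5}2 .$$

Since $\sqrt{RN}=o(N\delta^5)$, concentration gives $\Phi(0,z)-\Phi_0\ge N\delta^5/4$ w.h.p. As $\Theta(a)\le|a|^2$, a maximizer of $\Phi(0,z)$ must then have $|a|\ge k^{-5}/2$. Consequently one of the $2k$ signed coordinate vectors $e$ satisfies

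$$\Phi(e,z)\ge\Phi(0,z)+\tau m\,k^{-11/2}/2 .$$

With high probability all $2k+1$ values involved are within $R$ of their means. Using $m\ge R/(2k^2)$, we conclude that

$$\psi(1)-\psi(0)\ge\big(k^{11/2}/4-2\big)R\ge k^5R .$$

### C.2 Removing the planting

Restricted to good $V$, the planted law has density

$$\mathcal L(g)=\mathbb E_{S,\xi,V}\big[\mathbf 1_{\rm good}\,e^{\langle\mu,g\rangle-|\mu|^2/2}\big]$$

with respect to the standard Gaussian law $\mathbb P_0$. Inner products here run over unordered pairs of nodes. With primes denoting an independent copy,

$$\mathbb E_0\mathcal L^2=\mathbb E\big[\mathbf 1_{\rm good}\mathbf 1_{\rm good'}\,e^{\langle\mu,\mu'\rangle}\big].$$

Put $I=S\cap S'$ and $\Omega=\sum_{i\in I}v_iv_i'^\top$. Then

$$\langle\mu,\mu'\rangle\le\frac{\lambda^2}{2N}\|\Omega\|_F^2+\frac{\tau^2}N\sum_r\sum_{j\in G_r}\xi_j\xi_j'\,w_r^\top\Omega\,w_r .$$

Average over the signs, using $\cosh x\le e^{x^2/2}$, $|w_r^\top\Omega w_r|\le4\|\Omega\|_F$ and $16\tau^4R\le\delta N$. Since $\lambda^2+\delta\le1+8\delta$, this gives

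$$\mathbb E_0\mathcal L^2\le\mathbb E\Big[\mathbf 1_{\rm good}\mathbf 1_{\rm good'}\exp\Big(\frac{1+8\delta}{2N}\|\Omega\|_F^2\Big)\Big].$$

Given $S$, $S'$ and $V'$, the rows of $\Omega$ are independent Gaussians with covariance $V_I'^\top V_I'$. Thus, for $t>0$ such that the base below is positive,

$$\mathbb E_V\exp\Big(\frac t{2N}\|\Omega\|_F^2\Big)\le\big(1-t\|V_I'\|_{\rm op}^2/N\big)^{-k^2/2}.\tag{9}$$

By (9), the event $|I|\le N/100$ contributes at most $2^{k^2}$.

The opposite event has probability at most $e^{-cN}$, because $|I|$ is hypergeometric with mean $N/200$. On it, write $1+8\delta=10\delta+(1-2\delta)$. For the first part, use that good $V$ and $V'$ satisfy $\|\Omega\|_F^2\le2kN^2$. For the second part, use (9). The contribution is at most

$$e^{-cN+10\delta kN}\,\delta^{-k^2/2}.$$

Since $\delta k\to0$, we obtain $\mathbb E_0\mathcal L^2\le e^{k^3}$.

By (8) and Cauchy–Schwarz, $\mathbb P_0(\mathcal D\le4R)\ge e^{-k^3}/4$. The function $\mathcal D$ is $\sqrt{2N}$-Lipschitz, so Gaussian concentration forces

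$$\mathbb E_0\mathcal D\le4R+C\sqrt{Nk^3}\le5R .$$

### C.3 General couplings

The function $\mathcal D$ is a nested minimum and maximum of bounded depth, and each level ranges over at most $e^{CN}$ indices. The innermost functions are affine in $g$, with coefficients bounded by $N^{-1/2}$.

Replace every maximum by $\vartheta^{-1}\log\sum e^{\vartheta(\cdot)}$, and every minimum by the same expression with $-\vartheta$. This changes $\mathcal D$ by at most $CN/\vartheta$. By induction on the depth, the $j$-th derivative of the smoothed function in any one entry is at most $C\vartheta^{j-1}N^{-j/2}$ in absolute value, for $j\le3$.

Now replace the $O(N^2)$ Gaussian entries one at a time by entries with the given law. The first two moments agree, so by Taylor's formula the expectation changes by at most $C\vartheta^2\sqrt N$ in total. With $\vartheta=N^{1/6}$,

$$\mathbb E\mathcal D\le5R+CN^{5/6}\le6R .$$

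Finally, $\mathcal D$ is $N^{-1/2}$-Lipschitz in each entry, so the Efron–Stein inequality gives $\operatorname{Var}\mathcal D\le CN$. Hence $\mathcal D\le7R$ w.h.p. ∎
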